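# Nonparametric structural equations between latent diffusion processes based on high-frequency data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the structural equation model for diffusion processes of Kusano and Uchida, we replace the linear relation between two latent factors by an unknown function. With independent observations and Gaussian errors, the minimax rate for such a function is logarithmic. We prove that, from $n$ observations with step $h_n$, the minimax rate over convex functions is $\sqrt{h_n}+1/\sqrt{nh_n}$ up to logarithmic factors. The estimator requires neither smoothness of the function nor knowledge of the latent drifts, and assuming both does not improve the rate. A polynomial rate is also obtained for smooth functions of arbitrary shape.

## 1. Introduction

This paper concerns a structural equation model (SEM) in which one latent process acts on another through an unknown function. The observable processes, of dimensions $p_1\ge2$ and $p_2\ge1$, are
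$$X_{1,t}=\Lambda_{x_1}\xi_t+\delta_t,\qquad X_{2,t}=\Lambda_{x_2}\eta_t+\varepsilon_t. \tag{1.1}$$
Here $\Lambda_{x_1}$ and $\Lambda_{x_2}$ are constant loading vectors, and $\delta$ and $\varepsilon$ are latent unique factors. The real-valued common factors $\xi$ and $\eta$ are linked by
$$\eta_t=g(\xi_t)+\zeta_t. \tag{1.2}$$
The exogenous processes solve
$$\begin{aligned}
d\xi_t&=B_1(\xi_t)dt+S_1dW_{1,t},& d\delta_t&=B_2(\delta_t)dt+S_2dW_{2,t},\\
d\varepsilon_t&=B_3(\varepsilon_t)dt+S_3dW_{3,t},& d\zeta_t&=B_4(\zeta_t)dt+S_4dW_{4,t},
\end{aligned}\tag{1.3}$$
where the $S_j$ are constant matrices, and the four Wiener processes and the four initial values are mutually independent. The data are the values of $(X_1,X_2)$ at the times $ih_n$, $0\le i\le n$, and $T=nh_n$. The loadings, drifts and volatilities are unknown. We ask how accurately $g$ can be estimated.

Kusano and Uchida [6] introduced this model with vector-valued factors and a linear structural equation. The later extensions to jumps and model selection are also linear; see [7] and its references. Inference in these papers rests on the realized covariance over the whole record, whose limit does not reveal the shape of $g$ (Section 4.1).

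At a single time, (1.1)–(1.2) is a regression with errors in variables. For independent observations, parametric nonlinear models were studied by Kenny and Judd [4], Klein and Moosbrugger [5] and Taupin [11]. Kelava et al. [3] gave a consistent nonparametric estimator in a latent variable model, and Pflug and Wets [9] proved consistency under shape restrictions. Fan and Truong [1] showed that, for Gaussian errors, the optimal rate over a smoothness class is a negative power of $\log n$. For diffusions observed at high frequency, polynomial rates are known when the errors are independent over time and can be averaged out locally; see Hoffmann et al. [2] and Maillet and Szymanski [8]. That device is unavailable here, because $\delta$ is as persistent and as rough as $\xi$.

Nevertheless, the rate in (1.1)–(1.3) is polynomial. For convex $g$, the minimax rate is $\sqrt{h_n}+T^{-1/2}$ up to logarithmic factors (Theorems 1 and 2). For $g$ of class $C^3$ with no shape restriction, the rate $h_n^{1/12}+T^{-1/2}$ is attainable up to such factors (Theorem 3). We know of no earlier rate for this problem.

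The reason is that the spot covariation between an indicator of $\xi$ and an indicator of $\eta$ is proportional to $g'(\xi_t)$, and the levels of the errors do not enter it. We group the observation times by this slope and average the indicators within groups. A window of length $\ell$ gives the slope to within $\sqrt{h_n/\ell}$, while $\xi$ moves by $\sqrt\ell$. The resulting error in $g$ is the product $\sqrt{h_n}$, whatever the value of $\ell$.

Grouping as a remedy for measurement error goes back to Wald [12]. Singer and Coifman [10] used local covariances of a transformed diffusion to obtain information on the Jacobian of the transformation. Rapidly oscillating perturbations are standard in lower bounds for deconvolution. Here they are combined with an argument that changes their phase on one stretch of the latent path at a time.

Section 2 fixes notation and assumptions, and Section 3 presents the estimators and theorems. Examples follow in Section 4 and proofs in Section 5. Three technical lemmas are proved in the Appendix.

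## 2. Notation and assumptions

Put
$$h=h_n,\qquad L=\log n,\qquad r_n=\sqrt h+T^{-1/2}.$$
The $j$-th coordinate of a vector $v$ is $v^{(j)}$, the length of an interval $J$ is $|J|$, and $\Delta_iV=V_{ih}-V_{(i-1)h}$. Let $\mathbb T$ be the set of observation times in $[0,T-5]$. Write $Z=(\xi,\delta,\varepsilon,\zeta)$, $\sigma^2=S_1S_1^\top$, $\Sigma_{\delta\delta}=S_2S_2^\top$ and $\Sigma_{\zeta\zeta}=S_4S_4^\top$.

Fix $M>0$ and $A>0$. We estimate $g$ on $[-A,A]$ over two classes.

- $\mathcal C$ consists of the convex functions whose left derivative satisfies $|g'(x)|\le M(1+|x|)$.
- $\mathcal S$ consists of the $C^3$ functions for which $|g'(0)|$, $\sup|g''|$ and $\sup|g'''|$ are at most $M$.

In both cases we write $f=g'$. The positive constants $c$ and $C$ may depend on $M$, $A$ and all parameters except $g$. We always take $n$ large.

A family of events holds *with overwhelming probability* (w.o.p.) if, for every $D$, each member fails with probability $O(n^{-D})$, uniformly in $g$ and over the family. Polynomially many such events hold simultaneously w.o.p. We write $V\prec v$ if $|V|\le L^Kv$ w.o.p. for some absolute constant $K$.

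The assumptions are the following.

**[A1]** $B_1,\dots,B_4$ are Lipschitz continuous, and $\sigma^2>0$.

**[A2]** $Z$ is stationary and $\beta$-mixing at an exponential rate, and $\mathbb E\exp(c|Z_0|)<\infty$ for some $c>0$.

**[B1]** $\Lambda_{x_1}^{(1)}=\Lambda_{x_2}^{(1)}=1$, and $\delta_0$, $\varepsilon_0$, $\zeta_0$ have mean zero.

**[B2]** $\lambda:=\Lambda_{x_1}^{(2)}\ne0$ and $(\Sigma_{\delta\delta})_{12}=0$.

**[C]** $n^{\alpha-1}\le h_n\le n^{-\alpha}$ for some $\alpha>0$.

**Remark 1.** [A2] holds for stationary non-degenerate Ornstein–Uhlenbeck (OU) processes. [B1] fixes the scale and origin of the factors. [B2] says that $\xi$ has two indicators whose errors have zero covariation. By [C], $L^Kr_n\to0$ for every $K$. The stationary density of $\xi$ is proportional to $\exp(2\sigma^{-2}\int_0^xB_1)$, and therefore
$$\pi(x)\ge c\exp(-Cx^2). \tag{2.1}$$

The estimators use only three indicators:
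$$X=X_1^{(1)}=\xi+\delta^{(1)},\qquad U=X_1^{(2)}=\lambda\xi+\delta^{(2)},\qquad Y=X_2^{(1)}=g(\xi)+e,$$
where $e=\zeta+\varepsilon^{(1)}$. An estimator is set to zero whenever its construction cannot be carried out.

## 3. Main theorems

### 3.1. Convex case

Let $Q=T^{-1}\sum_{i=1}^n\Delta_iX\,\Delta_iU$, which is an entry of the realized covariance. A *window* is an interval $[t,t+\ell]$ whose endpoints are observation times, with $h\le\ell\le1$. The local slope on a window and its tolerance are
$$\hat R_t(\ell)=\frac1{\ell Q}\sum_{t<ih\le t+\ell}\Delta_iU\,\Delta_iY,\qquad \theta_\ell=L^6\sqrt{h/\ell}.$$

Let $\mathcal D=\{4^kh:k\ge0,\ 4^kh\le1\}$ and $\ell^*=\max\mathcal D$. Put $\psi(x)=\min\{1,\max\{x,0\}\}$. For $\beta\in\theta_1\mathbb Z\cap[-L,L]$, $\ell\in\mathcal D$ and $t\in\mathbb T$, define the weight
$$w_t=w_t(\beta,\ell)=c_t\prod_{\ell'\in\mathcal D,\ \ell'\le\ell}\psi\left(35-\frac{|\hat R_t(\ell')-\beta|}{\theta_{\ell'}}\right). \tag{3.1}$$
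Here $c_t=1$ if $\ell=\ell^*$, and otherwise
$$c_t=\psi\left(\frac{\beta-\hat R_{t+2\ell}(\ell)}{\theta_\ell}-1\right)\psi\left(\frac{\hat R_{t+4\ell}(\ell)-\beta}{\theta_\ell}-1\right).$$
The product in (3.1) requires the slope just after $t$ to be compatible with $\beta$ at all scales up to $\ell$. The factor $c_t$ requires it to be clearly below $\beta$, and then clearly above $\beta$, shortly afterwards.

Call $(\beta,\ell)$ *admissible* if $\sum_{t\in\mathbb T}w_t\ge n\sqrt\ell/L$. Let $\bar X_{\beta,\ell}$ and $\bar Y_{\beta,\ell}$ be the averages of $X_t$ and $Y_t$ with weights $w_t$. The estimator is
$$\hat g_n(x)=\max_{(\beta,\ell)\ \mathrm{admissible}}\bigl\{\bar Y_{\beta,\ell}+\beta(x-\bar X_{\beta,\ell})\bigr\}.$$
It is convex and depends on neither $M$ nor $A$.

**Theorem 1.** *Under [A1]–[A2], [B1]–[B2] and [C], there is an absolute constant $K$ such that, for every $D$,*
$$\sup_{g\in\mathcal C}\mathbb P_g\Bigl(\sup_{|x|\le A}|\hat g_n(x)-g(x)|>L^Kr_n\Bigr)=O(n^{-D}).$$

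The matching lower bound holds on much smaller classes. For an integer $d\ge3$, let $\mathcal C_d\subset\mathcal C\cap\mathcal S$ consist of the infinitely differentiable $g\in\mathcal C$ with $\sup|g^{(j)}|\le M$ for $2\le j\le d$.

**Theorem 2.** *In addition to the assumptions of Theorem 1, let $\xi$, $\delta$ and $\zeta$ be OU processes with $\Sigma_{\delta\delta}>0$ and $\Sigma_{\zeta\zeta}>0$. Then, for every $d\ge3$,*
$$\liminf_{n\to\infty}\ \inf_{\check g_n}\ \sup_{g\in\mathcal C_d}\mathbb P_g\bigl(|\check g_n-g(0)|\ge L^{-11}r_n\bigr)\ge\frac12.$$
*The infimum is over all estimators of $g(0)$, which may use all indicators and the true values of all parameters other than $g$.*

**Remark 2.** The two terms of $r_n$ are equal when $nh_n^2=1$. Hence, under the condition $nh_n^2\to0$ of [6], an arbitrary convex function is estimated at the rate $T^{-1/2}$ of an intercept, up to logarithms.

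**Remark 3.** The proof of Theorem 2 uses $h\to0$ only to place two test functions in $\mathcal C_d$. For a small fixed $h$ they still belong to $\mathcal C$, and the proof gives a lower bound of order $(\log n)^{-10}$ over $\mathcal C$. Serial dependence alone therefore does not produce a polynomial rate.

In the linear Gaussian model, $\xi_t$ has positive conditional variance even given the whole observed path. Curvature removes this indeterminacy of the factor scores. Let $\ell_0$ be the smallest multiple of $h$ that is at least $h^{1/2}$, and let $\hat\xi_t$ minimize $\hat g_n(x)-\hat R_t(\ell_0)x$ over $|x|\le A+1$.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $g\in\mathcal C$ and that $g(x)-\kappa x^2$ is convex for a fixed $\kappa>0$. Then*
$$\max_{t\in\mathbb T,\ |\xi_t|\le A}|\hat\xi_t-\xi_t|\prec\sqrt{r_n}.$$

### 3.2. Non-convex case

Without convexity, the same slope can occur at many places. We distinguish these places by counting oriented level crossings of the slope. Put $a=L^{10}h^{1/12}$ and $m=\lceil h^{-1/6}\rceil$. Let $\ell_1$ be the smallest multiple of $h$ that is at least $h^{1/3}$.

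**Step 1.** Set $\hat f_t=\hat R_t(\ell_0)$ and
$$\hat f'_t=\frac1{m\ell_1Q}\sum_{j=1}^m\bigl(\hat f_{t+j\ell_1}-\hat f_{t+(j-1)\ell_1}\bigr)\bigl(U_{t+j\ell_1}-U_{t+(j-1)\ell_1}\bigr).$$
This is analogous to the leverage estimator of Wang and Mykland [13].

**Step 2.** Call $\beta\in\mathbb R$ *regular* if $|\hat f'_t|\ge3a$ for all $t\in\mathbb T$ with $|\hat f_t-\beta|\le3a^3$. For each $j\in\mathbb Z$, choose a regular level $\beta_j\in[2jL^3a,(2j+1)L^3a]$ by any measurable rule.

**Step 3.** Define integer labels on $\mathbb T$ by $\hat k_0=0$ and
$$\hat k_{t+h}-\hat k_t=\operatorname{sgn}(\hat f'_t)\sum_j\bigl(\mathbf 1\{\hat f_{t+h}>\beta_j\}-\mathbf 1\{\hat f_t>\beta_j\}\bigr).$$
Retain the integers in the closed interval between the empirical quantiles of $(\hat k_t)$ of orders $1/\log L$ and $1-1/\log L$.

**Step 4.** Let $\bar X_k$, $\bar Y_k$ and $\bar f_k$ be the averages of $X_t$, $Y_t$ and $\hat f_t$ over $\{t:\hat k_t=k\}$. Put
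$$\tilde g_n(x)=\bar Y_k+\bar f_k(x-\bar X_k),$$
where $k$ is a retained label minimizing $|x-\bar X_k|$.

**Theorem 3.** *Under [A1]–[A2], [B1]–[B2] and [C], there is an absolute constant $K$ such that, for every $D$,*
$$\sup_{g\in\mathcal S}\mathbb P_g\Bigl(\sup_{|x|\le A}|\tilde g_n(x)-g(x)|>L^K\bigl(h^{1/12}+T^{-1/2}\bigr)\Bigr)=O(n^{-D}).$$

**Remark 4.** By Theorem 2, this rate is optimal up to logarithms when $h\le T^{-6}$. The exponent $1/12$ is not claimed to be optimal for other designs. We also leave open the exact logarithmic factors and the case of a vector-valued $\xi$.

## 4. Examples

### 4.1. Quadratic effect

Let $g\in\mathcal S$. By Itô's formula and the ergodic theorem, the realized covariance converges in probability to the linear covariance structure of [6]. The structural coefficient of the limit is $\Gamma=\mathbb Ef(\xi_0)$, and $\Sigma_{\zeta\zeta}$ is replaced by $\Sigma_{\zeta\zeta}+\sigma^2\operatorname{Var}f(\xi_0)$. Thus a linear model fits the limit exactly for every $g$.

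If $g(x)=x^2$ and $\mathbb E\xi_0=0$, then $\Gamma=0$, so this linear model reports no effect of $\xi$ on $\eta$. Theorem 1 recovers $g$ from the same data, and Corollary 1 recovers the values of $\xi$.

### 4.2. Threshold and periodic effects

Theorem 1 covers $g(x)=\max\{x-x_*,0\}$ with unknown $x_*$, and convex functions with any number of kinks. If $h_n=n^{-\gamma}$ with $0<\gamma<1$, the minimax rate over $\mathcal C$ is $n^{-\min\{\gamma,1-\gamma\}/2}$ up to logarithms. The best design is $\gamma=1/2$, which gives $n^{-1/4}$.

For $g(x)=\sin x$, the derivatives of $g$ at $\xi_t$ determine $\xi_t$ only modulo $2\pi$. Theorem 3 applies, because the labels in Step 3 keep track of the period.

## 5. Proofs

We assume [A1]–[A2], [B1]–[B2] and [C] throughout. Gronwall's inequality on unit intervals, [A2] and Gaussian tail bounds show that w.o.p., for all $i\le n$ and all $s,t\le T+2$ with $|t-s|\le5$,
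$$|Z_t|\le L^2,\qquad |Z_t-Z_s|\le L^3\sqrt{|t-s|\vee h},\qquad |\Delta_iZ|\le L\sqrt h. \tag{5.1}$$

Put $q=\lambda\sigma^2$. We compare the local slope with a version in which the errors have no drift:
$$U^\circ=\lambda\xi+W^U,\qquad Y^\circ=g(\xi)+W^Y,\qquad R_t(\ell)=\frac1{\ell q}\sum_{t<ih\le t+\ell}\Delta_iU^\circ\Delta_iY^\circ,$$
where $W^U=(S_2W_2)^{(2)}$ and $W^Y=S_4W_4+(S_3W_3)^{(1)}$. The next three lemmas are proved in the Appendix.

**Lemma 1.** *Let $g\in\mathcal C\cup\mathcal S$.*

*(a) $Q-q\prec\sqrt h\,r_n$, and $\hat R_t(\ell)-R_t(\ell)\prec r_n\theta_\ell$ for every window.*

*(b) W.o.p., for every window, both $R_t(\ell)$ and $\hat R_t(\ell)$ lie in*
$$\Bigl[\inf_{t\le s\le t+\ell}f(\xi_s)-\theta_\ell,\ \sup_{t\le s\le t+\ell}f(\xi_s)+\theta_\ell\Bigr].$$

**Lemma 2.** *Simultaneously for all integers $0\le u\le T$ and all intervals $J$ with $|J|\ge\sqrt h$,*
$$\#\{t\in\mathbb T\cap[u,u+1):\xi_t\in J\}\prec|J|/h.$$

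**Lemma 3.** *For integers $0\le u\le T$, let $V_u$ be a function of $(Z_s)_{u\le s\le u+6}$. Suppose that $\mathbb EV_u^2\le Cn^2$ and $V_u\prec v$ for a non-random $v\ge1$. Then $\sum_u(V_u-\mathbb EV_u)\prec v\sqrt T$.*

In Lemmas 4–6, $g\in\mathcal C$. Let $w_t^\circ$ be the weight (3.1) with $R$ in place of $\hat R$. Put $G(x)=g(x)-\beta x$, and fix a minimizer $x_\beta$ of $G$ on $[-L^2,L^2]$.

**Lemma 4.** *W.o.p., every $t\in\mathbb T$ with $w_t>0$ or $w_t^\circ>0$ satisfies*
$$|\xi_t-x_\beta|\le3L^3\sqrt\ell,\qquad 0\le G(\xi_t)-G(x_\beta)\le L^{11}\sqrt h.$$

*Proof.* We work on the events of (5.1) and Lemma 1(b). If $\ell=\ell^*$, then $\ell>1/4$ and the first bound is immediate. If $\ell<\ell^*$, positivity of $c_t$ shows that during $[t,t+5\ell]$ the process $\xi$ visits points $y_-$ and $y_+$ with $f(y_-)<\beta<f(y_+)$. Convexity gives $y_-\le x_\beta\le y_+$, and (5.1) gives the first bound.

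For the second bound, suppose that $\xi_t>x_\beta$. The other case is symmetric. Since $f$ is non-decreasing, positivity of the product in (3.1) implies
$$f\bigl(\xi_t-L^3\sqrt{\ell'}\bigr)\le\beta+36\theta_{\ell'}\qquad(\ell'\in\mathcal D,\ \ell'\le\ell).$$
For $L^3\sqrt h\le u\le3L^3\sqrt\ell$, take the largest such $\ell'$ with $L^3\sqrt{\ell'}\le u$. Then $u\le3L^3\sqrt{\ell'}$, so
$$f(\xi_t-u)-\beta\le108L^9\sqrt h/u.$$
For $0\le u\le L^3\sqrt h$, the left side is at most $CL^2$. Integrating over $0\le u\le\xi_t-x_\beta$ gives
$$G(\xi_t)-G(x_\beta)\le CL^5\sqrt h+108L^9\sqrt h\,\log(3/\sqrt h)\le L^{11}\sqrt h.\qquad\square$$

**Lemma 5.** *Let $\nu$ be one of the processes $1$, $\delta^{(1)}$ and $e$. Then*
$$\sum_{t\in\mathbb T}w_t\nu_t-\#\mathbb T\cdot\mathbb Ew_0^\circ\cdot\mathbb E\nu_0\prec n\sqrt\ell\,r_n.$$

*Proof.* The weight has $O(L)$ factors with values in $[0,1]$, and $\psi$ is Lipschitz. Hence Lemma 1(a) gives $w_t-w_t^\circ\prec r_n$. By Lemmas 2 and 4, the number of times in $[u,u+1)$ at which either weight is non-zero is $\prec\sqrt\ell/h$. Therefore
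$$\sum_t(w_t-w_t^\circ)\nu_t\prec n\sqrt\ell\,r_n.$$

The weight $w_t^\circ$ is a function of $\xi$ and of the increments of $W_2$, $W_3$, $W_4$ after time $t$. It is thus independent of $\nu_t$, and $\mathbb E[w_t^\circ\nu_t]=\mathbb Ew_0^\circ\,\mathbb E\nu_0$ by stationarity. By (1.3), $w_t^\circ$ is also a function of $(Z_s)_{t\le s\le t+5}$. Apply Lemma 3 to
$$V_u=\sum_{t\in\mathbb T\cap[u,u+1)}w_t^\circ\nu_t,\qquad v=\sqrt\ell/h.$$
The resulting deviation is $\prec v\sqrt T=n\sqrt{\ell/T}$. $\square$

**Lemma 6.** *If $|x_0|\le A$ and $|\beta-f(x_0)|\le\theta_1$, then $\mathbb Ew_0^\circ(\beta,\ell)\ge c\sqrt\ell$ for some $\ell\in\mathcal D$.*

*Proof.* Consider the interval
$$I=\{x:g(x)-g(x_0)-f(x_0)(x-x_0)\le8\theta_1\}.$$
It contains $x_0$, and $|I|\ge c\theta_1\ge\sqrt h$. If $|I|\ge\sqrt{\ell^*}$, take $\ell=\ell^*$ and replace $I$ by a subinterval of length $\sqrt{\ell^*}$ containing $x_0$. Otherwise take $\ell\in\mathcal D$ with $\sqrt\ell\le|I|<2\sqrt\ell$. In this second case $\ell<\ell^*$.

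By convexity, $|f-f(x_0)|\le32\theta_1/|I|\le32\theta_\ell$ on the middle half of $I$. If $\ell<\ell^*$, the defining inequality is an equality at both ends of $I$. Then $f-f(x_0)\le-4\theta_\ell$ to the left of $I$, and $f-f(x_0)\ge4\theta_\ell$ to the right of $I$.

Let $E$ be the event that $\xi$ lies in the middle half of $I$ during $[0,\ell]$, to the left of $I$ during $[2\ell,3\ell]$, and to the right of $I$ during $[4\ell,5\ell]$. We have $\theta_1\le\theta_\ell\le\theta_{\ell'}$ for $\ell'\le\ell$. Hence all factors of $w_0^\circ$ equal one on the intersection of $E$ with the event of Lemma 1(b).

It remains to show that $\mathbb P(E)\ge c\sqrt\ell$. By (2.1), $\xi_0$ is within $\sqrt\ell/8$ of the midpoint of $I$ with probability at least $c\sqrt\ell$. Given such a starting point, $E$ occurs if $(\xi_{\ell s}-\xi_0)/\sqrt\ell$ stays within $1/8$ of the piecewise linear path with values $0,0,-2,-2,2,2$ at $s=0,\dots,5$. This rescaled process has volatility $\sigma$, and its drift is uniformly bounded inside the tube. Wiener measure gives the tube positive mass, so Girsanov's theorem bounds the conditional probability below by a constant. $\square$

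**Proof of Theorem 1.** There are polynomially many pairs $(\beta,\ell)$, so Lemmas 4 and 5 hold for all of them simultaneously. We have
$$Y_t-\beta X_t=G(\xi_t)+e_t-\beta\delta_t^{(1)}.$$
For an admissible pair, Lemma 5 shows that the weighted averages of $e$ and $\delta^{(1)}$ are $\prec r_n$. Lemma 4 then gives
$$\bar Y_{\beta,\ell}-\beta\bar X_{\beta,\ell}-G(x_\beta)\prec r_n. \tag{5.2}$$
Since $G(x_\beta)+\beta x\le g(x)$ for $|x|\le A$, it follows that $\hat g_n\le g+L^Kr_n$ on $[-A,A]$ w.o.p.

Conversely, let $|x_0|\le A$. Choose $\beta$ in the grid with $|\beta-f(x_0)|\le\theta_1$, and choose $\ell$ by Lemma 6. By Lemma 5 with $\nu=1$, this pair is admissible. Convexity gives
$$G(x_\beta)+\beta x_0\ge g(x_0)-2L^2\theta_1.$$
With (5.2), we obtain $\hat g_n(x_0)\ge g(x_0)-L^Kr_n$. The event used does not depend on $x_0$. $\square$

**Proof of Corollary 1.** Put $\rho=L^3\sqrt{\ell_0}+\theta_{\ell_0}/(2\kappa)$, so that $\rho\prec h^{1/4}\le\sqrt{r_n}$. By (5.1), Lemma 1(b) and strong convexity,
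$$f(\xi_t-\rho)\le\hat R_t(\ell_0)\le f(\xi_t+\rho).$$
Hence the minimizer of $g(x)-\hat R_t(\ell_0)x$ is within $\rho$ of $\xi_t$. Replacing $g$ by $\hat g_n$ moves the minimizer by at most $(2\kappa^{-1}\sup_{|x|\le A+1}|\hat g_n-g|)^{1/2}$. Apply Theorem 1 with $A+1$ in place of $A$. $\square$

**Proof of Theorem 2.** The process $X_2$ is obtained from $\eta$ by a randomization that does not depend on $g$. We may therefore suppose that $(X_1,\eta)$ is observed, and that the observations are made at all multiples of $h$ in $[0,\lceil T\rceil]$. Only these times are considered below.

Let $\Sigma$ be the covariance matrix of a stationary non-degenerate OU process sampled at these times. Its autoregressive representation gives
$$\|\mu\|^2:=\mu^\top\Sigma^{-1}\mu\le C\Bigl(|\mu_0|^2+\frac1h\sum_i|\Delta_i\mu|^2+h\sum_i|\mu_{ih}|^2\Bigr). \tag{5.3}$$
Given $\xi$, the data are Gaussian with mean $(\Lambda_{x_1}\xi_t,g(\xi_t))_t$ and with the covariance of $(\delta,\zeta)$. The norm $\|\cdot\|$ below refers to this covariance.

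By (5.3), the laws under the two constant functions $g=\pm L^{-10}T^{-1/2}$ have total variation distance $o(1)$. For the other term of $r_n$, put $b=L^{-5}$, $\chi(x)=\exp(-L^2x^2)$ and
$$g_\varphi(x)=\sqrt h\,\bigl\{x^2+b^2\chi(x)\cos(x/b+\varphi)\bigr\}.$$
Then $g_\varphi''\ge(1-o(1))\sqrt h$, $|g_\varphi'(x)|\le\sqrt h(2|x|+1)$, and $\sup|g_\varphi^{(j)}|\le C_j\sqrt hL^{5j}$ for $j\ge2$. Hence $g_\varphi\in\mathcal C_d$. Moreover,
$$g_0(0)-g_\pi(0)=2L^{-10}\sqrt h.$$
We have $L^{-10}\max\{\sqrt h,T^{-1/2}\}\ge L^{-11}r_n$. By the two-point testing bound, it suffices to show that the laws under $g_0$ and $g_\pi$ have total variation distance $o(1)$.

*Step 1: decomposition of the latent path.* For $u=0,\dots,\lceil T\rceil$, let $\omega_u(t)=\max\{1-|t-u|,0\}$. By (5.3) applied to $\xi$, the squared Cameron–Martin norm of $\sum_uz_u\omega_u$ is at most $C\sum_uz_u^2$. Equivalently, $\sum_u\omega_u\omega_u^\top\le C\operatorname{Cov}(\xi)$. We can therefore realize the sampled process as
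$$\xi=\xi'+\sum_uN_u\omega_u,$$
where the $N_u$ are independent $N(0,L^{-2})$ variables and $\xi'$ is an independent Gaussian vector. W.o.p., $\max_u|N_u|\le1/2$.

Call $[u,u+1]$ a *gate* if $\xi'\ge3$ on it. Cut $\{0,\dots,\lceil T\rceil\}$ at every gate, obtaining blocks $\mathcal B_j$ of consecutive integers. Put $\Omega_j=\sum_{u\in\mathcal B_j}\omega_u$. This function equals one on the *core* $[\min\mathcal B_j,\max\mathcal B_j]$, is linear on the adjacent gates, and vanishes elsewhere.

Let $s_j$ be the average of $N_u$ over $\mathcal B_j$. Let $\mathcal H$ be the $\sigma$-field generated by $\xi'$ and all differences $N_u-s_j$ with $u\in\mathcal B_j$. Then
$$\xi=\bar\xi+\sum_js_j\Omega_j$$
with $\bar\xi$ measurable with respect to $\mathcal H$. Given $\mathcal H$, the $s_j$ are independent centered Gaussian variables with variances $v_j=L^{-2}/\#\mathcal B_j$.

W.o.p.,
$$\#\mathcal B_j\le L^3,\qquad|\bar\xi_t|\le2L,\qquad|\Delta_i\bar\xi|\le2L\sqrt h,\qquad\bar\xi\ge2\ \text{ on all gates}. \tag{5.4}$$
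The last three statements follow from Gaussian tail bounds. For the first, note that whenever $|\xi_{u-\lceil L\rceil}|\le L$, the conditional probability that $\xi\ge4$ on $[u,u+1]$ is at least $c$. Such an interval is a gate if $\max_u|N_u|\le1/2$. A stretch of length $L^3-1$ allows at least $L^2/2$ successive trials, so by the Markov property it contains a gate w.o.p.

The law of the variables generating $\mathcal H$ does not depend on $g$. From now on we condition on $\mathcal H$ and assume (5.4).

*Step 2: a separate phase for each block.* For phases $(\varphi_j)$, consider the model in which the conditional mean of $\eta_t$ is
$$\sqrt h\,\Bigl\{\xi_t^2+b^2\chi(\xi_t)\sum_j\mathbf 1\{t\in\text{core }j\}\cos(\xi_t/b+\varphi_j)\Bigr\}. \tag{5.5}$$
Conditionally on $\mathcal H$, w.o.p. all $|s_j|\le1$. In that case $\xi\ge1$ on the gates, so $\chi(\xi_t)\le\exp(-L^2)$ outside the cores. By (5.3), the law with all $\varphi_j=\varphi$ is within $O(n^{-D})$ in total variation of the law under $g_\varphi$, for every $D$.

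There are $O(n)$ blocks. It is thus enough to prove that changing one $\varphi_j$ from $0$ to $\pi$ changes the law by $O(\exp(-L^2))$ when the other $s_{j'}$ are fixed in $[-1,1]$.

*Step 3: changing one phase.* Let $\mu(z,\vartheta)$ be the mean vector of $(X_1,\eta)$ obtained by setting $s_j=z$, except that the argument of the cosine on core $j$ is replaced by $\bar\xi_t/b+\vartheta$. The other cosines do not involve $z$. The vector $\mu$ is entire in $z$ and $2\pi$-periodic in $\vartheta$.

Let $p$ be the density of the sampled $(\delta,\zeta)$, and let $\gamma$ be the $N(0,v_j)$ density. For a measurable function $F$ of the data with $|F|\le1$, its expectation when $\varphi_j=\varphi$ is
$$\begin{aligned}
\Psi(\varphi)&=\iint F(\mathbf y)\,\gamma(s)\,p\bigl(\mathbf y-\mu(s,s/b+\varphi)\bigr)\,d\mathbf y\,ds\\
&=\iint F(\mathbf y)\,\gamma(s-b\varphi)\,p\bigl(\mathbf y-\mu(s-b\varphi,s/b)\bigr)\,d\mathbf y\,ds.
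\end{aligned}\tag{5.6}$$
The first line shows that $\Psi$ is $2\pi$-periodic. We use the second line to continue $\Psi$ to complex $\varphi$.

Let $z=x+iy$ with $|y|\le L^{-3}$, and let $\vartheta$ be real. The vector $\operatorname{Im}\mu(z,\vartheta)$ is supported on $O(L^3/h)$ times. With $\tilde\xi=\bar\xi+\sum_{j'\ne j}s_{j'}\Omega_{j'}$, its non-oscillating terms are
$$\Lambda_{x_1}y\,\Omega_j\qquad\text{and}\qquad2\sqrt h\,y\,\Omega_j(\tilde\xi+x\Omega_j).$$
By (5.4), these have size at most $C|y|(L+|x|)$ and increments at most $Ch|y|(L+|x|)$.

On the strip $|\operatorname{Im}z|\le L^{-3}$ we have $|\chi|\le C$ and $|\chi'|\le CL$. The oscillating term therefore has size at most $C\sqrt h\,b^2$. Its increments are at most $ChbL$, apart from the two at the ends of the core. Hence (5.3) gives
$$\|\operatorname{Im}\mu(z,\vartheta)\|^2\le CL^3\bigl\{y^2(L+|x|)^2+b^2L^2\bigr\}+Cb^4\le1+x^2.$$

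For Gaussian densities,
$$\int|p(\mathbf y-\mu)|\,d\mathbf y=\exp\bigl(\|\operatorname{Im}\mu\|^2/2\bigr),\qquad|\gamma(x+iy)|=\gamma(x)\exp\bigl(y^2/(2v_j)\bigr).$$
Since $L^{-5}\le v_j\le L^{-2}$, the integral of the absolute value of the integrand in the second line of (5.6) is at most $C$ throughout the strip $|\operatorname{Im}\varphi|\le L^{-3}/b=L^2$. The integrand is entire in $\varphi$. Thus $\Psi$ is holomorphic, periodic and bounded by $C$ in the interior of this strip.

By Cauchy's theorem, the $k$-th Fourier coefficient of $\Psi$ is at most $C\exp(-|k|L^2)$ in modulus. Therefore $|\Psi(0)-\Psi(\pi)|\le C\exp(-L^2)$, uniformly in $F$. $\square$

**Proof of Theorem 3.** All statements below hold simultaneously w.o.p.

*Step 1: slope and curvature.* By (5.1) and Lemma 1(b), $\hat f_t=f(\xi_t)+O(L^6h^{1/4})$. The sum defining $\hat f'_t$ extends over a time $O(h^{1/6})$. Each increment of $\hat f$ in it therefore equals $f'(\xi_t)$ times the corresponding increment of $\xi$, plus $O(L^6h^{1/4})$. Each increment of $U$ is $O(L^3h^{1/6})$.

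The sum of the products of the increments of $\xi$ and $U$ is $qm\ell_1\{1+O(L^3h^{1/12})\}$. This follows from Bernstein's inequality for the Wiener parts and the bound $CL^2\ell_1$ for each drift increment. With Lemma 1(a), we get $\hat f'_t=f'(\xi_t)+O(L^9h^{1/12})$. In particular,
$$|\hat f_t-f(\xi_t)|\le a^3,\qquad|\hat f'_t-f'(\xi_t)|\le a,\qquad|\xi_{t+h}-\xi_t|\le a^4. \tag{5.7}$$

*Step 2: regular levels.* A level that is not regular lies within $4a^3$ of
$$f\bigl(\{x:|x|\le L^2,\ |f'(x)|\le4a\}\bigr).$$
Cover $[-L^2,L^2]$ by $O(L^2/a)$ intervals of length $a$. If one of them contains a point with $|f'|\le4a$, its image under $f$ has length at most $Ca^2$. The non-regular levels thus have Lebesgue measure at most $CL^2a$, and all the $\beta_j$ exist.

Regularity and (5.7) imply the following property.

(∗) If $t\in\mathbb T$ and $|f(\xi_t)-\beta_j|\le2a^3$, then $|f'|\ge a$ and $\operatorname{sgn}f'=\operatorname{sgn}\hat f'_t$ within distance $a/M$ of $\xi_t$.

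Call $x\in\mathbb R$ a *landmark* if $|f'(x)|\ge a$ and $f(x)=\beta_j$ for some $j$. Distinct landmarks are at least $a/M$ apart. This follows from Rolle's theorem if their levels agree, and from $|f'|\le M$ otherwise.

The landmarks cut $\mathbb R$ into cells $I_k$, numbered consecutively from left to right. We attach each landmark to the side on which $f$ is locally smaller, and write $k(x)$ for the number of the cell containing $x$.

Let $\mathcal R$ be the convex hull of $\{\xi_t:t\in\mathbb T\}$. By (5.7) and (∗), every solution of $f=\beta_j$ in $\mathcal R$ is a landmark. Consequently,
$$\operatorname{osc}(f;\,I_k\cap\mathcal R)\le3L^3a. \tag{5.8}$$

*Step 3: labeling errors do not accumulate.* Put
$$d_t=\operatorname{sgn}f'(\xi_t)\sum_j\bigl(\mathbf 1\{\hat f_t>\beta_j\}-\mathbf 1\{f(\xi_t)>\beta_j\}\bigr).$$
We claim that $\hat k_t-k(\xi_t)-d_t$ is constant in $t$. If $|f(\xi_t)-\beta_j|>2a^3$ for all $j$, none of the three terms changes from $t$ to $t+h$. Otherwise (∗) applies, so $f'$ has the sign of $\hat f'_t$ between $\xi_t$ and $\xi_{t+h}$. Then
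$$k(\xi_{t+h})-k(\xi_t)=\operatorname{sgn}(\hat f'_t)\sum_j\bigl(\mathbf 1\{f(\xi_{t+h})>\beta_j\}-\mathbf 1\{f(\xi_t)>\beta_j\}\bigr),$$
and the three increments cancel. This proves the claim.

Renumber the cells so that $\hat k_t=k(\xi_t)+d_t$. If $d_t\ne0$, then $|f(\xi_t)-\beta_j|\le a^3$ for some $j$. By (∗), there is a landmark within $a^2$ of $\xi_t$, and $\hat k_t$ is the number of the cell on its other side. Thus $\{t:\hat k_t=k\}$ and $\{t:\xi_t\in I_k\}$ differ only at times when $\xi_t$ is within $a^2$ of an endpoint of $I_k$.

*Step 4: group averages.* Let $\nu$ be $1$, $\delta^{(1)}$ or $e$. Apply Lemmas 2 and 3 to $\mathbf 1\{\xi_t\in J\}\nu_t$ for each interval $J=[i\sqrt h,(i+1)\sqrt h)$ meeting $[-L^2,L^2]$. Sum these estimates, and bound the two end pieces of a general interval by Lemma 2. Simultaneously for all intervals $J$, this gives
$$\sum_{t\in\mathbb T}\mathbf 1\{\xi_t\in J\}\nu_t-\#\mathbb T\cdot\pi(J)\,\mathbb E\nu_0\prec n(|J|\wedge1)T^{-1/2}+n\sqrt h, \tag{5.9}$$
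where $\pi(J)=\int_J\pi$. Since $|I_k|\ge a/M$, Step 3 and Lemma 2 yield
$$\sum_{t:\hat k_t=k}\nu_t-\#\mathbb T\cdot\pi(I_k)\,\mathbb E\nu_0\prec n(|I_k|\wedge1)(a+T^{-1/2}). \tag{5.10}$$

Put $y_n=(\log L)^{1/3}$. By (5.9) and [A2], the fraction of times with $|\xi_t|>y_n-1$ is $o(1/\log L)$. The fractions with $\xi_t>A+1$ and with $\xi_t<-A-1$ are both at least $c$. Hence $[-A,A]\subset\mathcal R$, every cell meeting $[-A,A]$ is retained, and every retained cell meets $[-y_n,y_n]$. For a retained cell, (2.1) gives $\pi(I_k)\ge(|I_k|\wedge1)/L$.

For a retained $k$, let $x_k$ be the average of $\xi_t$ over $\{t:\hat k_t=k\}$. It lies in $\mathcal R$ and within $a^2$ of $I_k$. By (5.7), (5.8) and (5.10), there is $\rho=L^K(a+T^{-1/2})$ such that
$$|\bar X_k-x_k|+|\bar Y_k-g(x_k)|+|\bar f_k-f(x_k)|\le\rho. \tag{5.11}$$

*Step 5: conclusion.* Let $|x|\le A$, and let $k$ be the label used in $\tilde g_n(x)$. Any cell $I_{k'}$ lying between $x$ and $x_k$ is retained, because the retained labels are consecutive. The choice of $k$ gives $|x-x_{k'}|\ge|x-x_k|-2\rho$, so $I_{k'}$ comes within $3\rho$ of $x_k$.

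The segment from $x$ to $x_k$, with its final piece of length $3\rho$ removed, therefore meets at most two cells. By (5.8), the oscillation of $f$ on the whole segment is at most $6L^3a+3M\rho$. Since $|x-x_k|\le2L^2$, (5.11) gives
$$\tilde g_n(x)-g(x)\prec a+T^{-1/2}$$
uniformly in $|x|\le A$. $\square$

## 6. Appendix

We repeatedly use the inequality $\mathbb P(|N_t|\ge x,\ \langle N\rangle_t\le v)\le2\exp(-x^2/(2v))$ for a continuous local martingale $N$ with $N_0=0$.

### 6.1. Proof of Lemma 1

Sums run over the window unless stated otherwise.

*The statement (b) for $R$.* Write $\Delta_ig(\xi)=f_i\Delta_i\xi$, where $f_i$ lies between the infimum and the supremum of $f(\xi_s)$ over the window. By (5.1), $|f_i|\le CL^2$. We have
$$\ell qR_t(\ell)=\lambda\sum f_i(\Delta_i\xi)^2+\sum\Delta_iW^U\Delta_ig(\xi)+\sum\Delta_iU^\circ\Delta_iW^Y.$$
The second sum is centered Gaussian given $\xi$, and the third is centered Gaussian given $U^\circ$. W.o.p., their conditional standard deviations are $O(L^3\sqrt{h\ell})$, so the sums are $O(L^4\sqrt{h\ell})$.

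Bernstein's inequality and the bound $CL^2h$ for each drift increment give, w.o.p.,
$$\sum(\Delta_i\xi)^2=\sigma^2\ell+O(L^3\sqrt{h\ell}).$$
Thus $R_t(\ell)$ differs from a convex combination of the $f_i$ by $O(L^5\sqrt{h/\ell})=o(\theta_\ell)$. In particular, $R_t(\ell)\prec1$.

*The estimate for $Q$.* By [A1] and (5.1), each of $\Delta_iX$ and $\Delta_iU$ is the sum of a Wiener increment, $h$ times the drift at time $(i-1)h$, and a remainder $\prec h^{3/2}$. The products of the two Wiener increments are independent, with mean $qh$ by [B2]. Their centered sum over $i\le n$ is $\prec h\sqrt n$. The products of a Wiener increment with a frozen drift form a martingale whose terminal value is $\prec h\sqrt T$. All remaining terms sum to $\prec nh^2$. Dividing by $T$ gives
$$Q-q\prec n^{-1/2}+h=\sqrt h\,r_n.$$

*Comparison of $\hat R$ and $R$.* Put $H^U=U-U^\circ$ and $H^Y=Y-Y^\circ$. Their increments are $\prec h$, and
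$$\sum\Delta_iU\Delta_iY-\sum\Delta_iU^\circ\Delta_iY^\circ=\sum\Delta_iH^U\Delta_iY+\sum\Delta_iH^Y\Delta_iU^\circ. \tag{6.1}$$

On the window, each of $Y$ and $U^\circ$ is a continuous martingale with bracket $\prec\ell$ plus a process of total variation $\prec\sqrt\ell$. Only the term $g(\xi)$ needs justification. For $g\in\mathcal S$, use Itô's formula. For $g\in\mathcal C$, the Itô–Tanaka formula shows that $g(\xi)-\int f(\xi)\,d\xi$ is non-decreasing. Its total variation equals its increment over the window, which is $\prec\sqrt\ell$.

Consequently $\sum z_i\Delta_iY\prec\sqrt\ell$ and $\sum z_i\Delta_iU^\circ\prec\sqrt\ell$ for any non-random $|z_i|\le1$, with probability bounds uniform in $(z_i)$. Now $H^U$ is independent of $Y$, and $H^Y$ is independent of $U^\circ$. Conditioning on $H^U$ in the first sum and on $H^Y$ in the second shows that (6.1) is $\prec h\sqrt\ell$. Therefore
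$$\hat R_t(\ell)-R_t(\ell)\prec h/\sqrt\ell+\sqrt h\,r_n\le2r_n\sqrt{h/\ell}.$$
This proves (a). Since $L^Kr_n\to0$, it also proves (b) for $\hat R$. $\square$

### 6.2. Proof of Lemma 2

By (5.1) and a covering argument, it suffices to treat the polynomially many intervals $J=[i\sqrt h,(i+1)\sqrt h]$ that meet $[-L^2,L^2]$. Enlarge $J$ by $L^3\sqrt h$ on both sides to obtain $J'$. If $\xi_t\in J$, then $\xi$ stays in $J'$ during $[t,t+h]$. The count is therefore at most $h^{-1}\int_u^{u+2}\mathbf 1_{J'}(\xi_s)\,ds$.

Choose $F\in C^2$ with $F''\ge\mathbf 1_{J'}$ and $|F'|\le|J'|$. Itô's formula gives
$$\frac{\sigma^2}2\int_u^{u+2}\mathbf 1_{J'}(\xi_s)\,ds\le F(\xi_{u+2})-F(\xi_u)-\int_u^{u+2}F'(\xi_s)\,d\xi_s\prec|J'|\prec\sqrt h.\qquad\square$$

### 6.3. Proof of Lemma 3

Truncate each $V_u$ at $\pm L^Kv$. W.o.p. this changes none of the variables. By the Cauchy–Schwarz inequality, it changes their means by $O(n^{-D})$ for every $D$.

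Split the indices into residue classes modulo $\lceil L^2\rceil$. Within one class, repeated use of the definition of the mixing coefficient shows that the joint law is within $CT\exp(-cL^2)$ in total variation of the product of the marginals. By Hoeffding's inequality, the centered sum over each class is at most $L^{K+1}v\sqrt T$ in modulus w.o.p. Summing over the classes proves the lemma. $\square$
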